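# A Short Proof of Exact Recovery for Multi-Task Subspace Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace segmentation asks which of several unknown linear subspaces produced each point in a data set. Wang, Wipf, Ling, Chen and Wassell proposed a Bayesian multi-task objective for this problem. Their main result states that, for generic data and vanishing noise, its global optima give an affinity graph whose connected components are exactly the true clusters. We give a short, self-contained proof. After a constant shift, the objective is a sum of single-task costs, a nonnegative coupling term and a quadratic penalty. Block sparsity follows from bounding the single-task costs, and connectivity follows from averaging two columns of the weight matrix. The argument never computes an optimum and uses no earlier recovery theorem. It also covers approximate optima and shows that every cluster has graph diameter at most two.

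## 1. Introduction

Data that fit no single low-dimensional subspace may still lie on a union of several. Formally, let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$ be linear subspaces of dimensions $1\le D_k<D$, and let $X=[x_1,\dots,x_N]$ contain $N_k$ points from $\mathcal S_k$. The indices of those points form the *cluster* $\mathcal C_k$. The goal is to recover the clusters from $X$ alone.

A standard approach writes each point in terms of the others, so that $X=XZ$ with $\operatorname{diag}[Z]=0$ (Elhamifar & Vidal, 2013). One then clusters the graph with affinity matrix
$$A=|Z|+|Z|^\top. \tag{1}$$
The components of this graph are the true clusters when no edge joins different clusters and each cluster is connected.

Wang et al. (2015a) introduced *multi-task subspace clustering* (MTSC) to obtain both properties from one objective. Their main guarantee, Lemma 2 of that paper, is the result proved here. Their Lemma 1, on stationary points for independent subspaces, is a separate statement that we neither use nor revisit. Our contribution has three parts:

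- A decomposition of the objective that puts the dependence on shared variances into one nonnegative term (Section 3).
- A precise form of the guarantee that also covers approximate optima and bounds the diameter of each cluster (Section 4).
- An elementary proof, based on one single-task estimate and a two-column averaging argument (Section 5).

## 2. Existing Guarantees

**Sparse Subspace Clustering:** For generic data, the sparsest representation of a point uses only its own subspace (Yang et al., 2015). Our Lemma 1 is the standard general-position argument behind such results. Connectivity is a separate issue. It can fail for $\ell_1$ minimization in subspaces of dimension four or more (Nasihatkon & Hartley, 2011). Wang et al. (2016), following a remark of Elhamifar & Vidal (2013), repair this by merging components with the same span. Like them, we use the fact that a representation of a generic point must span its whole subspace.

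**Sparse Bayesian Learning:** The single-task cost below is that of Tipping (2001). The idea that its log-determinant counts dimensions as the noise vanishes, and so favors maximally sparse solutions, goes back to Wipf & Rao (2004). We need a version with bounded additive error, which we prove directly.

**Multi-Task Methods:** The MTSC objective comes from a Jensen bound of Wang et al. (2015b). The idea that shared supports should produce connectivity is due to Wang et al. (2015a), who explain it for an idealized row-sparse problem. Their main text states the MTSC guarantee without proof, and we know of no later proof. Their supplementary file was not available to us, so we cannot give a line-by-line comparison with any argument it contains.

## 3. The Multi-Task Objective

**The Model:** Let $\bar X_j$ be $X$ with column $j$ replaced by zero. The hyperparameters are two $N\times N$ matrices. The matrix $\Lambda=(\lambda_{mi})$ has positive entries. The matrix $W=(w_{ij})$ belongs to the set $\Omega$ of matrices whose columns $w_j$ are probability vectors. Write $\Lambda_i$ for the diagonal matrix formed from column $i$ of $\Lambda$. For a noise variance $\nu\in(0,1]$, put
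$$\Gamma_j=\operatorname{diag}[\gamma_{1j},\dots,\gamma_{Nj}]=\Big(\sum_i w_{ij}\Lambda_i^{-1}\Big)^{-1},\qquad \Sigma_j=\nu I+\bar X_j\Gamma_j\bar X_j^\top .$$
MTSC minimizes
$$\mathcal L_\nu(\Lambda,W)=\sum_j\Big[x_j^\top\Sigma_j^{-1}x_j+\log\det\big(\Gamma_j^{-1}+\nu^{-1}\bar X_j^\top\bar X_j\big)\Big]+\sum_{i,j}w_{ij}\log\det\Lambda_i+\beta\|W\|_{\mathcal F}^2 \tag{2}$$
and returns the matrix $Z=(z_{mj})$ with columns
$$z_j=\Gamma_j\bar X_j^\top\Sigma_j^{-1}x_j. \tag{3}$$
These are equations (16) and (13) of Wang et al. (2015a), with the penalty on $W$ specified in their Lemma 2.

**A Decomposition:** For $j\in\mathcal C_k$ write $d_j=D_k$. Define
$$f_j=x_j^\top\Sigma_j^{-1}x_j+\log\det(\Sigma_j/\nu)+d_j\log\nu,\qquad J=\sum_{i,j,m}w_{ij}\,\phi\Big(\frac{\gamma_{mj}}{\lambda_{mi}}\Big),$$
where $\phi(t)=t-1-\log t$. The function $\phi$ is nonnegative and tends to infinity at both $0$ and $\infty$. For fixed data, $f_j$ depends only on $\Gamma_j$ and $\nu$.

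The first log-determinant in (2) equals $\log\det(\Sigma_j/\nu)-\log\det\Gamma_j$, by the identity $\det(I+PQ)=\det(I+QP)$. Also, $\sum_i w_{ij}\gamma_{mj}/\lambda_{mi}=1=\sum_iw_{ij}$, so
$$J=\sum_{i,j}w_{ij}\log\det\Lambda_i-\sum_j\log\det\Gamma_j.$$
This is the familiar expression of a Jensen gap as an average Bregman divergence (Banerjee et al., 2005). Hence
$$\mathcal L_\nu+\sum_jd_j\log\nu=\sum_jf_j+J+\beta\|W\|_{\mathcal F}^2. \tag{4}$$
The shift on the left does not depend on $\Lambda$ or $W$.

## 4. Analysis

We first recall the two definitions of Wang et al. (2015a).

**Definition 1** (Ideal Block-Sparse Solution). *For $j\in\mathcal C_k$, a vector $z_j$ is ideal block sparse if $\bar X_jz_j=x_j$ and its support lies in $\mathcal C_k$.*

**Definition 2** (Generic Subspace Model). *Fix $\alpha>0$. Each $\mathcal S_k$ is the column span of $B_{\mathcal S_k}+\alpha R_{\mathcal S_k}$, where $B_{\mathcal S_k}\in\mathbb R^{D\times D_k}$ is arbitrary and $R_{\mathcal S_k}$ has iid continuously distributed entries. Cluster $k$ consists of the columns of $B_k+\alpha R_k$, where $B_k$ has arbitrary columns in $\mathcal S_k$ and $R_k$ has iid columns from a continuous distribution on $\mathcal S_k$.*

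As usual, each perturbation is drawn independently given the preceding choices, and a continuous distribution is one with a density. We use only that it gives probability zero to every proper affine subspace.

The domain $\Lambda>0$ is open, so the infimum of (2) need not be attained. We therefore call $(\Lambda,W)$ *near-optimal* if $\mathcal L_\nu(\Lambda,W)\le\inf\mathcal L_\nu+1$. Every global optimum is near-optimal.

**Theorem 1.** *Let $X$ follow the generic subspace model, with $N_k>D_k$ for all $k$. With probability one there is a finite $\beta_0=\beta_0(X)$ with the following property. Fix $\beta\ge0$, let $\nu\to0$ along any sequence, and choose any near-optimal $(\Lambda,W)$ for each $\nu$. Then the estimates (3) are bounded, and each of their limit points $Z^*$ satisfies:*

1. *Every column of $Z^*$ is ideal block sparse.*
2. *If $\beta>\beta_0$, any two points of the same cluster are joined by a path of at most two edges in the graph of $|Z^*|+|Z^*|^\top$.*

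This contains Lemma 2 of Wang et al. (2015a). The threshold $\beta_0$ does not depend on $\nu$, and it is needed only for connectivity. Boundary optima, such as those with zero variances, are also covered when understood as limits of minimizing sequences. Indeed, for each $\nu$ one can choose a near-optimal member of the sequence whose estimate is within $\nu$ of the boundary estimate.

The proof uses two lemmas. The first contains all the probability. Write $\langle T\rangle=\operatorname{span}\{x_m:m\in T\}$.

**Lemma 1.** *With probability one, the following hold for every $k$ and every $j\in\mathcal C_k$.*

- (G1) $\langle\mathcal C_k\setminus\{j\}\rangle=\mathcal S_k$.
- (G2) *If $j\notin T$ and $x_j\in\langle T\rangle$, then $\mathcal S_k\subseteq\langle T\rangle$. In particular, $x_j\ne0$.*
- (G3) *If $x_m\in\mathcal S_k$, then $m\in\mathcal C_k$.*

The second says that a task of bounded cost selects its own subspace, whether or not it is optimal. Let $\Delta_k$ be the diagonal matrix with entries $1$ on $\mathcal C_k$ and $\nu$ elsewhere.

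**Lemma 2.** *Assume (G1)–(G3). There is a finite $M=M(X)$ such that the following hold for every $k$ and every $j\in\mathcal C_k$.*

*(a) For all $\nu\in(0,1]$, we have $f_j\ge-M$ for every positive diagonal $\Gamma_j$, and $f_j\le M$ for $\Gamma_j=\Delta_k$.*

*(b) Suppose $f_j$ is bounded above along a sequence with $\nu\to0$. Along a subsequence, $\gamma_{mj}\to\gamma^*_{mj}<\infty$ for all $m\ne j$, and the active set $U_j=\{m\ne j:\gamma^*_{mj}>0\}$ is a nonempty subset of $\mathcal C_k$. Moreover $z_j\to z_j^*$, where $\bar X_jz_j^*=x_j$, $z^*_{jj}=0$ and, for some nonzero $v_j\in\mathcal S_k$,*
$$z^*_{mj}=\gamma^*_{mj}\,x_m^\top v_j\qquad(m\neq j). \tag{5}$$

Formula (5) and feasibility give $z_j^*=\Gamma_j^*\bar X_j^\top(\bar X_j\Gamma_j^*\bar X_j^\top)^\dagger x_j$, in which the $j$-th variance plays no role. Thus the limit of the estimates agrees with the usual noiseless form of (3).

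A positive variance in (5) need not give a nonzero coefficient. However, $v_j$ cannot be orthogonal to a whole spanning set of $\mathcal S_k$, and this will suffice for connectivity.

## 5. Proofs

**Proof of Lemma 1:** Each generating column of a subspace almost surely avoids any fixed hyperplane. By independence, almost surely $\dim\mathcal S_k=D_k$ and no subspace contains another.

Now condition on the subspaces and the matrices $B_k$. The points are independent, and each almost surely avoids any fixed proper subspace of its own subspace. For (G1), reveal the $N_k-1\ge D_k$ points one at a time: each increases the span until it equals $\mathcal S_k$. For (G2), condition on the points other than $x_j$ and consider $\langle T\rangle\cap\mathcal S_k$. For (G3), a point of another cluster $k'$ avoids $\mathcal S_k\cap\mathcal S_{k'}$. Only finitely many events are involved. ∎

**Proof of Lemma 2:** Fix $j\in\mathcal C_k$ and drop it from the subscripts. Put $q=x^\top\Sigma^{-1}x>0$ and $b=1+\|X\|_{\mathcal F}^2$. All indices $m$ below differ from $j$, and $C$ denotes constants depending only on $X$.

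*Upper bound.* By (G1), the matrix $G=\sum_{m\in\mathcal C_k\setminus\{j\}}x_mx_m^\top$ has range $\mathcal S_k$. For $\Gamma=\Delta_k$ we have $G+\nu I\preceq\Sigma\preceq G+b\nu I$. Hence $q\le x^\top G^\dagger x$ and $\det\Sigma\le(2b)^D\nu^{D-d}$, so $f\le C$.

*Lower bound.* Choose $c\in(0,1]$ such that $X_T^\top X_T\succeq cI$ whenever the columns $X_T$ indexed by $T$ are linearly independent. For such a set $T$, discarding the other points from $\Sigma$ gives
$$\det(\Sigma/\nu)\ge\det\big(I+\nu^{-1}\Gamma_T^{1/2}X_T^\top X_T\Gamma_T^{1/2}\big)\ge c^D\prod_{m\in T}\frac{\nu+\gamma_m}{\nu}.$$
Therefore
$$f\ge q+\sum_{m\in T}\log(\nu+\gamma_m)+(|T|-d)\log(1/\nu)-C. \tag{6}$$

Let $\delta>0$ be the least distance from $x$ to any of the finitely many spans $\langle T\rangle$ that do not contain it. Set
$$H=\{m:\nu+\gamma_m\ge\delta^2/(bq)\}.$$
We claim that $x\in\langle H\rangle$. Otherwise there is a unit vector $e\perp\langle H\rangle$ with $e^\top x\ge\delta$. By (G1), some index lies outside $H$. Cauchy–Schwarz then gives the contradiction
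$$\delta^2\le q\,e^\top\Sigma e=q\Big(\nu+\sum_{m\notin H}\gamma_m(e^\top x_m)^2\Big)\le qb\max_{m\notin H}(\nu+\gamma_m)<\delta^2 .$$

By (G2), it follows that $\mathcal S_k\subseteq\langle H\rangle$. Let $T\subseteq H$ index a basis of $\langle H\rangle$, and put $r=|T|$, so that $d\le r\le D$. Then (6) gives
$$f\ge(q-r\log q)+(r-d)\log(1/\nu)-C. \tag{7}$$
The first term is bounded below and the second is nonnegative. Taking the largest constant over all tasks proves (a).

*Limits of the variances.* Suppose $f$ is bounded above as $\nu\to0$. By (7), $q$ is bounded and eventually $r=d$. Pass to a subsequence on which $T$ is fixed. Then $T$ indexes a basis of $\mathcal S_k$. Since $T\subseteq H$, its variances are eventually bounded away from zero.

Given any $m$, complete $x_m$ to a basis of $\mathcal S_k+\mathbb Rx_m$ using points of $T$, and apply (6) to this basis. If $m\in\mathcal C_k$, the basis has $d$ elements, so $\nu+\gamma_m=O(1)$. Otherwise it has $d+1$ elements by (G3), so $\nu+\gamma_m=O(\nu)$. Along a further subsequence the variances therefore converge, with $T\subseteq U\subseteq\mathcal C_k$.

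*Limits of the estimates.* Put $u=\Sigma^{-1}x$. The definitions give
$$z_m=\gamma_mx_m^\top u,\qquad x-\bar Xz=\nu u,\qquad q=\nu\|u\|^2+\sum_m\gamma_m(x_m^\top u)^2 .$$
The last identity bounds $x_m^\top u$ for $m\in T$. So the orthogonal projection of $u$ onto $\mathcal S_k$ is bounded, and along a subsequence it converges to some $v\in\mathcal S_k$. This proves (5) for $m\in\mathcal C_k$. For the other indices, $z_m^2\le q\gamma_m\to0$, so both sides of (5) vanish. The $j$-th coefficient is always zero.

Finally, $\|x-\bar Xz\|^2\le\nu q\to0$. Thus $\bar Xz^*=x\ne0$, which also forces $v\ne0$. ∎

**Proof of Theorem 1:** Assume (G1)–(G3), and set
$$\beta_0=N(2NM+1).$$
It suffices to show that every sequence as in the theorem has a subsequence on which $Z$ converges to a matrix satisfying 1 and 2. Applied to subsequences, this gives both boundedness and the claim about every limit point.

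*Step 1: Block sparsity.* Call $V\in\Omega$ *separated* if columns from different clusters have disjoint supports. Given such a $V$, set $\Lambda_i=\Delta_k$ when cluster $k$ uses row $i$, and choose $\Lambda_i$ arbitrarily for unused rows. This competitor has $\Gamma_j=\Delta_k$ for all $j\in\mathcal C_k$, and its coupling term is zero. By (4) and Lemma 2(a), every near-optimal $(\Lambda,W)$ therefore satisfies
$$\sum_j(f_j+M)+J+\beta\|W\|_{\mathcal F}^2\le 2NM+1+\beta\|V\|_{\mathcal F}^2\qquad\text{for all separated }V. \tag{8}$$
Every term on the left is nonnegative. Taking $V=I$ shows that $J$ and all the $f_j$ are bounded. Pass to a subsequence on which $W\to W^*\in\Omega$ and the conclusions of Lemma 2(b) hold for every task. Each $z_j^*$ is feasible and, by (5), supported in $U_j$. This proves 1.

*Step 2: Overlapping weights give shared active sets.* Suppose $w^*_{ij}>0$ and $w^*_{il}>0$ for some $i$. Since $J$ is bounded, the ratios $\gamma_{mj}/\lambda_{mi}$ and $\gamma_{ml}/\lambda_{mi}$ stay bounded away from $0$ and $\infty$. So $\gamma_{mj}\to0$ exactly when $\gamma_{ml}\to0$, and
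$$U_j\setminus\{l\}=U_l\setminus\{j\}. \tag{9}$$
Each active set is a nonempty subset of its own cluster, so (9) is impossible when $j$ and $l$ lie in different clusters. Hence $W^*$ is separated.

*Step 3: Weights within a cluster overlap.* Let $\beta>\beta_0$, and let $j\ne l$ belong to $\mathcal C_k$. Suppose $w_j^*$ and $w_l^*$ have disjoint supports. Replace both columns by their average. The resulting matrix $V$ is still separated. Since a probability vector has squared norm at least $1/N$,
$$\|W^*\|_{\mathcal F}^2-\|V\|_{\mathcal F}^2=\tfrac12\big(\|w_j^*\|^2+\|w_l^*\|^2\big)\ge 1/N .$$
Letting $\nu\to0$ in (8) with this fixed $V$ gives $\beta/N\le2NM+1$, a contradiction. Thus (9) holds for $j$ and $l$.

*Step 4: A common neighbor.* Let $T\subseteq U_l$ be the support of $z_l^*$. By feasibility and (G2), $\langle T\rangle=\mathcal S_k$. If $j\in T$, then $j$ and $l$ are adjacent. Otherwise $T\subseteq U_j$ by (9). Since $v_j$ is a nonzero vector of $\langle T\rangle$, some $m\in T$ has $x_m^\top v_j\ne0$. Then $z^*_{mj}\ne0$ by (5), and $z^*_{ml}\ne0$ by the definition of $T$. So $m$ is adjacent to both $j$ and $l$, which proves 2. ∎

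## 6. Conclusions

The MTSC recovery guarantee follows from one use of optimality, the comparison (8). That inequality confines each task to its own subspace and, through a two-column average, forces any two tasks in a cluster to share a column of $\Lambda$. There is no need to determine the optimal weights, variances or support sizes, or to analyze stationarity conditions. Like the original result, the theorem concerns global optimization and does not assert that the MTSC iterations reach such a solution.
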